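# Two changes can hide from the empirical distribution of conformal p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya and Ramdas (2025) study the Kolmogorov–Smirnov (KS) test on sequential conformal p-values, and the MCP changepoint algorithm built from it, for data with one change. We ask how far consistency extends to independent real data with finitely many changes at fixed fractions of the sample, using the identity score. If the data switch between two distributions, or mixtures of two, the KS test is consistent for any number of switches. Three distributions and two changes can defeat it. Any change between smooth positive densities on $[0,1]$ whose size times duration is small can be followed by a second change that makes the limiting empirical distribution of the p-values exactly uniform. For each $\delta>0$, this gives a fixed alternative against which every level-$\alpha$ test that ignores the order of the p-values has asymptotic power at most $\alpha+\delta$. For any $0<c_1<c_2<c^*<1$, we construct data with changes at fractions $c_1,c_2$ on which the MCP estimate and confidence set concentrate at $c^*$, where nothing changes. Finally, we weight the $i$th p-value by $i^\gamma$, $\gamma\ge0$, and test in both time directions. This test is consistent against all piecewise i.i.d. alternatives if and only if $\gamma=1$.

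## 1 Introduction

The sequential conformal p-values of an exchangeable sample are independent and uniform. Their KS distance from uniformity therefore gives a distribution-free test of exchangeability. The matrix of conformal p-values (MCP) algorithm of Dandapanthula and Ramdas (2025) runs this test on both sides of each candidate changepoint. Bhattacharyya and Ramdas (2025) analyze these procedures under a single change. They state consistency results for a test, a point estimator and a confidence set.

In applications, the number of changes is seldom known. One would hope that a second change cannot destroy the evidence against exchangeability, and that MCP would either find a real change or return an empty set. It is easy to make two small changes offset each other to first order, but a large enough sample reveals any remainder. The question is whether they can cancel exactly, at all quantiles at once.

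We show that exact cancellation is impossible with two distributions and possible with three. It can make MCP report a changepoint that does not exist.

**Notation.** We identify distributions with their CDFs and write $\mathrm{id}$ for the identity map, which is the uniform CDF on $[0,1]$. We set $\|\phi\|_{C^k}=\sum_{j\le k}\|\phi^{(j)}\|_\infty$ and
$$N(\phi)=\|\phi\|_\infty+\|\phi'\|_\infty+\mathrm{Lip}(\phi').$$
The variables $U_1,U_2,\dots$ are i.i.d. uniform on $[0,1]$. Constants $C$ may change from line to line.

### 1.1 Conformal p-values under several changes

**Assumption 1 (Piecewise i.i.d. array).** Fix $0=c_0<c_1<\dots<c_{K+1}=1$ and distributions $R_1,\dots,R_{K+1}$ on $\mathbb R$ with $R_j\ne R_{j+1}$. For each $n$, the observations $X_1,\dots,X_n$ are independent, and $X_i\sim R_j$ for $\tau_{j-1}<i\le\tau_j$. Here $\tau_0=0$, $\tau_{K+1}=n$ and $\tau_j=c_jn+O(1)$.

We call this a model with $K$ changes. Neither the $c_j$ nor the $R_j$ depend on $n$. With independent uniform randomizers $\theta_i$, the conformal p-values are
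$$p_i=\frac{\#\{k\le i:X_k<X_i\}+\theta_i\,\#\{k\le i:X_k=X_i\}}{i}.$$
They are i.i.d. uniform under exchangeability (Vovk et al., 2003). For $\gamma\ge0$, define
$$W_\gamma=\frac1{\sqrt n}\sup_{u\in[0,1]}\Big|\sum_{i=1}^n(i/n)^\gamma\big(\mathbf 1\{p_i\le u\}-u\big)\Big|.$$
Thus $W_0$ is the usual KS statistic. A tilde, as in $\tilde p_i$ or $\tilde W_\gamma$, denotes the same quantity for the reversed sample $X_n,\dots,X_1$.

### 1.2 Related Works

**Conformal changepoint inference.** The closest works are the two cited above. Theorem 4 of Bhattacharyya and Ramdas (2025) asserts that, after a change at $\lfloor cn\rfloor$, the KS distance of the first $\lfloor cn+\tilde cn^{1/4}\rfloor$ p-values stays away from zero. This cannot hold as stated: the first $\lfloor cn\rfloor$ are i.i.d. uniform, and the rest move the empirical CDF by $O(n^{-3/4})$. We therefore test with all $n$ p-values and rely on none of their results.

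Hore and Ramdas (2026a,b) use permutation tests to localize a change and to bound the number of changes from below. Bhattacharyya and Ramdas (2026) obtain optimal sequential detection delays for one change. These methods use the order of the data in other ways, and our lower bounds do not apply to them.

**Conformal blindness.** Hallberg Szabadváry (2026a,b) studies changes that leave the distribution of the score unchanged, so that the p-values remain i.i.d. uniform. In our examples the score distribution does change, and the score can be the oracle likelihood ratio. The information is lost when the p-values are pooled.

**Rank statistics.** Khmaladze and Parjanadze (1986) analyze statistics of sequential ranks under contiguous alternatives, including changepoints. Our alternatives are fixed, so first-order analysis does not suffice. The positive part of Theorem 4 below uses a weighted form of the independence functional of Hoeffding (1948).

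**Permutation mixtures.** Han and Niles-Weed (2024) bound the distance between a shuffled product measure and an i.i.d. law. Lemma A.5 is a version of their Theorem 1.2(1), proved by their method.

### 1.3 Our Contributions

All results are under Assumption 1.

- The KS test is consistent whenever the segment laws are mixtures of two distributions, with no regularity conditions (Theorem 1).
- Every smooth change of small enough size times duration can be masked by a second change, against all symmetric tests of the p-values (Theorem 2).
- For suitable distributions with two changes, MCP concentrates at any prescribed later location (Theorem 3). The oracle score does not prevent this (Proposition 5).
- Among the weights $i^\gamma$, $\gamma\geq 0$, exactly one makes the two-direction KS test consistent against every model (Theorem 4).

**Structure of the paper.** Section 2 treats the pooled p-values, Section 3 the MCP algorithm, Section 4 the weighted tests and Section 5 the oracle score. Appendix A contains the proofs.

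## 2 Properties of conformal p-values under several changes

Suppose first that the $R_j$ are continuous. For $s\in(c_{j-1},c_j]$, put
$$F_s=R_j,\qquad H_s=\frac1s\int_0^sF_{s'}\,ds'.$$
These are the current law and the average of the laws seen so far. Their densities, when they exist, are $f_s$ and $h_s$.

Let $G_s$ be the CDF of $H_s(X)$ for $X\sim F_s$. It has no atoms, since the law $F_s$ is dominated by a multiple of $H_s$. When the laws have positive densities on $[0,1]$,
$$G_s-\mathrm{id}=(F_s-H_s)\circ H_s^{-1}.\tag{1}$$
By Lemma A.2, the deviation of the first $vn$ p-values from uniformity is governed by
$$D_v^\gamma(u)=\int_0^vs^\gamma\big(G_s(u)-u\big)\,ds,\qquad D_v:=D_v^0.$$

**Theorem 1 (Two distributions cannot hide).** Let Assumption 1 hold with $K\ge1$. Suppose that every $R_j$ is a mixture of the same two distributions on $\mathbb R$. Then, for each $\gamma\ge0$, $W_\gamma/\sqrt n$ converges in probability to a positive constant. In particular, the KS test is consistent.

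This covers every single change, every temporary change $R\to Q\to R$, and every model for binary data. The proof computes two moments of $D_1^\gamma$ on a suitable interval and shows that they cannot both vanish.

A hidden alternative therefore needs at least two changes and three distributions. These are enough. Call a test $\phi_n:[0,1]^n\to[0,1]$ *symmetric* if it is invariant under permutations of its arguments. Examples are the KS, Anderson–Darling, Cramér–von Mises, Fisher and higher criticism tests.

**Theorem 2 (A second change can mask the first).** Fix $c_2\in(0,1)$ and $M\ge1$. There are $\Delta_0,C>0$, depending only on $(c_2,M)$, with the following property. Let $c_1\in(0,c_2)$, and let $R_1\ne R_2$ have densities $r_1,r_2\in C^3[0,1]$ with $r_j\ge1/M$ and $\|r_j\|_{C^3}\le M$. Suppose that
$$\Delta:=(c_2-c_1)\|r_2-r_1\|_{C^3}\le\Delta_0.$$
Then there is a distribution $R_3$, with a positive density on $[0,1]$ satisfying $\|r_3-r_1\|_\infty\le C\Delta$, for which the resulting two-change model has these properties.

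1. $D_1\equiv0$. Thus the empirical CDF of $p_1,\dots,p_n$ converges uniformly in probability to the uniform CDF.
2. For every sequence of symmetric tests,
$$\limsup_{n\to\infty}\big|\mathbb E\phi_n(p_1,\dots,p_n)-\mathbb E\phi_n(U_1,\dots,U_n)\big|\le C\sqrt\Delta.$$
3. If $\phi_n$ is symmetric and $\mathbb E\phi_n(U_1,\dots,U_n)\to0$, then $\mathbb E\phi_n(p_1,\dots,p_n)\to0$.

There are two ways to make $\Delta$ small. One may fix any locations $c_1<c_2$ and take $R_2$ close to $R_1$. One may also fix any two smooth positive densities and take $c_1$ close to $c_2$. In the second case both changes are large, and $R_3$ is close to $R_1$. So a temporary fault followed by a slightly imperfect repair can be hidden, whereas Theorem 1 shows that the same fault followed by a perfect repair is always detected.

The proof solves the nonlinear equation $D_1\equiv0$ for $R_3$. The deviation is a time average of a solution of Burgers' equation. Differentiating twice produces a mean value identity, to which a fixed-point theorem applies. We then compare the p-values with independent variables, and a random permutation of those variables with a uniform sample.

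## 3 The MCP algorithm under two changes

For $1\le t<n$, let $p_t^{\rm left}$ be the exact KS p-value of $p_1,\dots,p_t$, and let $p_t^{\rm right}$ be that of $\tilde p_1,\dots,\tilde p_{n-t}$. With the identity score, MCP computes
$$p_t^{\rm CONF}=\min\{2p_t^{\rm left},2p_t^{\rm right},1\},\qquad \mathcal C_n=\{t:p_t^{\rm CONF}>\alpha\},\qquad\hat\tau_n\in\arg\max_tp_t^{\rm CONF}.$$
The randomizers may be redrawn for each $t$. The published algorithm counts ranks from above, which replaces each $p_i$ by $1-p_i$ and does not affect KS distances.

**Theorem 3 (A phantom changepoint).** Let $0<c_1<c_2<c^*<1$, $\alpha\in(0,1)$ and $\delta>0$. There is a model with changes only at $c_1$ and $c_2$, and with positive densities on $[0,1]$, such that:

1. $\hat\tau_n/n\to c^*$ in probability.
2. For every $\zeta>0$, with probability tending to one, all $t\in\mathcal C_n$ satisfy $|t/n-c^*|<\zeta$.
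3. $\liminf_n\mathbb P(\lfloor c^*n\rfloor\in\mathcal C_n)\ge1-\alpha-\delta$.

The p-values thus form a single spike at $c^*$, as they would for a real change there. This does not contradict the coverage guarantee of MCP, which assumes one change. It shows that a narrow, nonempty confidence set does not confirm that assumption.

Reversing time gives any location $c^*<c_1$. No location in $[c_1,c_2]$ can satisfy part 3 with $\alpha+\delta<1$. One side of such a location contains exactly one change, which is detected by Theorem 1.

## 4 Distribution-free tests for exchangeability in both directions

Dandapanthula and Ramdas (2025) recommend testing the whole sample both forwards and backwards. We consider weighted versions of this test. Let $\psi_{n,\gamma}$ reject when $\max(W_\gamma,\tilde W_\gamma)$ exceeds the $(1-\alpha/2)$-quantile of $W_\gamma$ under exchangeability. It has level $\alpha$ for every $n$, and their test corresponds to $\gamma=0$.

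**Theorem 4 (Among power weights, only the linear one is always consistent).** Fix $\alpha\in(0,1)$ and $\gamma\ge0$.

1. If $\gamma=1$, the power of $\psi_{n,\gamma}$ tends to one under every model satisfying Assumption 1 with $K\ge1$.
2. If $\gamma\ne1$, then for every $\delta>0$ there is a model with six changes under which $\limsup_n\mathbb E\psi_{n,\gamma}\le\alpha+\delta$.

In the limit, the overall normalized rank of an observation at time $s$ is an average of its forward and backward p-values, with weights $s$ and $1-s$. Convexity then prevents both linearly weighted distributions from being uniform. For any other exponent, we construct a time-symmetric model in which the deviations cancel.

## 5 The oracle score function

For several changes, Appendix C of Bhattacharyya and Ramdas (2025) proposes as oracle score the last density divided by the mixture of the earlier ones. For two changes it is
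$$s^*=\frac{r_3}{(\tau_1/\tau_2)\,r_1+(1-\tau_1/\tau_2)\,r_2}.$$

**Proposition 5.** Take $R_1=\mathrm{id}$ and $R_2(x)=x+\varepsilon x(1-x)$ on $[0,1]$, with $\varepsilon>0$ sufficiently small. For the distribution $R_3$ constructed in Theorem 2 or Theorem 3, $s^*$ is strictly increasing for all large $n$. The conclusions of those theorems therefore also hold with the score $s^*$.

The examples also transfer to other fixed scores. Suppose that a score $S$ on any sample space has a continuous CDF $F_0$ under some law $P_0$. Under $dP_j=r_j(F_0\circ S)\,dP_0$, the variable $F_0(S(X))$ has law $R_j$. The p-values then have the same joint law as in our examples.

## 6 Conclusion

Consistency of the conformal KS test extends to any number of switches between two distributions, and can fail with two changes and three distributions. No other symmetric test removes this failure, and MCP can turn it into a false localization. Linear weights in both time directions restore consistency against all piecewise i.i.d. alternatives.

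Our lower bounds concern fixed scores, and do not cover scores that vary with time or are learned from the data. We have not classified weights other than powers. The least number of changes that can hide in both directions lies between two and six.

## Appendix A Auxiliary Lemmas and Proofs of Results

**Lemma A.1 (Removing ties).** Every model can be replaced by one with the same changepoints, bounded densities on $[0,1]$ and $H_1=\mathrm{id}$. The replacement preserves the law of $(p_i)$, the law of $(\tilde p_i)$, and affine relations among the $R_j$.

*Proof.* With independent uniform $V_i$, put
$$X_i'=H_1(X_i-)+V_i\big(H_1(X_i)-H_1(X_i-)\big).$$
For an observation $X$ from $H_1$, this transform is uniform and determines $X$ almost surely (Rüschendorf, 2009). Each $R_j$ is dominated by a multiple of $H_1$. Hence the new laws have bounded densities, average to the uniform law, and are distinct when the old laws are. They depend linearly on the old laws.

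Almost surely, the $X_i'$ are ordered as the pairs $(X_i,V_i)$ are ordered lexicographically. Given the $X_i$, the sequential ranks of the $V_i$ within groups of ties are independent and uniform. So the forward p-values have the same joint law before and after the transform. The same holds backwards. ∎

**Lemma A.2 (Law of large numbers).** If the $R_j$ are continuous, then
$$\sup_{v,u\in[0,1]}\Big|\frac1n\sum_{i\le vn}(i/n)^\gamma\big(\mathbf 1\{p_i\le u\}-u\big)-D_v^\gamma(u)\Big|\to0$$
in probability. This remains true with a further supremum over the values of the randomizers.

*Proof.* Let $\hat H_i$ be the empirical CDF of $X_1,\dots,X_i$. Almost surely there are no ties, so $|p_i-\hat H_i(X_i)|\le1/i$ for every value of $\theta_i$. The Glivenko–Cantelli theorem, applied in each segment, gives $\max_i(i/n)\|\hat H_i-H_{i/n}\|_\infty\to0$ in probability.

Put $V_i=H_{i/n}(X_i)$. For each $\zeta>0$, with probability tending to one, $|p_i-V_i|\le\zeta$ for all $i\ge\zeta n$. The $V_i$ are independent, and $V_i\sim G_{i/n}$ except for $O(1)$ indices. Also $s\mapsto G_s(u)$ is continuous inside each segment. Chebyshev's inequality gives
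$$\frac1n\sum_{i\le vn}(i/n)^\gamma\mathbf 1\{V_i\le u\}\to\int_0^vs^\gamma G_s(u)\,ds$$
in probability. Both sides are monotone in $v$ and $u$, and the limit is continuous, so the convergence is uniform. Now let $\zeta\to0$. ∎

For a step function $\beta$ on $(0,1]$ with $\int_0^1\beta=0$, define
$$a(s)=\frac1s\int_0^s\beta,\qquad\omega(ds)=(1+\gamma)s^\gamma ds,\qquad m=\int a\,d\omega.\tag{2}$$
Then $a$ is Lipschitz, $a(1)=0$ and $sa'=\beta-a$. A model $F_s=\mathrm{id}+\beta(s)y$ has $H_s=\mathrm{id}+a(s)y$.

**Proof of Theorem 1.** By Lemma A.1, we may assume $F_s=\mathrm{id}+\beta(s)y$, where $\beta\not\equiv0$ has integral zero and $y\not\equiv0$ is Lipschitz with $y(0)=y(1)=0$. By Lemma A.2, it suffices to show $D_1^\gamma\not\equiv0$.

Let $I$ be a component of $\{y\ne0\}$. Every $H_s$ fixes the endpoints of $I$. For smooth $\phi$, integration by parts gives
$$\int_I\phi\,d(G_s-\mathrm{id})=\int_I\phi(H_s)\,d(F_s-H_s)=-sa'(s)\int_Iy\,\phi'(H_s)\,dH_s.$$
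Since $y$ vanishes at the endpoints of $I$,
$$\int_Iy\,dH_s=\int_Iy\,dx,\qquad\int_IyH_s\,dH_s=\int_Ixy\,dx+\frac{a(s)}2\int_Iy^2dx.$$
Moreover, $\int_0^1s^{1+\gamma}a'\,ds=-m$ and $\int_0^1s^{1+\gamma}aa'\,ds=-\frac12\int a^2d\omega$. Taking $\phi(u)=u$ and $\phi(u)=u^2/2$, we obtain
$$\int_Iu\,dD_1^\gamma=m\int_Iy\,dx,\qquad\int_I\frac{u^2}2\,dD_1^\gamma=m\int_Ixy\,dx+\frac14\int a^2d\omega\int_Iy^2dx.$$
If $m\ne0$, the first quantity is nonzero, because $y$ has constant sign on $I$. If $m=0$, the second is positive, because $a\not\equiv0$. ∎

The next lemma is the main step. It shows that every small smooth deviation is attained exactly.

**Lemma A.3 (Prescribing the deviation).** Let $\beta$ and $\gamma$ be as in (2), with $m\ne0$. There are $\Delta_0,C>0$, depending only on $(\beta,\gamma)$, with the following property. Let $A\in C^4[0,1]$ satisfy $A(0)=A(1)=0$ and $\Delta:=\|A\|_{C^4}\le\Delta_0$. Then there is a function $y$ with $y(0)=y(1)=0$ and
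$$N(y')\le C\Delta,\qquad\|my-A\|_\infty+\|my''-A''\|_\infty\le C\Delta^2\tag{3}$$
on $[0,1]$, such that the functions $F_s=\mathrm{id}+\beta(s)y$ are CDFs with densities at least $1/2$, and $D_1^\gamma=-A$.

*Proof.* Replacing $(\beta,y)$ by $(-\beta,-y)$ if necessary, assume $m>0$. Using Taylor polynomials at the endpoints and a cutoff, extend $A$ to a $C^4$ function on $\mathbb R$ supported in $[-1,2]$, with norm at most $C\Delta$. Set
$$\eta=2\|A\|_{C^4(\mathbb R)}/m,\qquad\mathcal K=\{z\in C^1(\mathbb R):N(z)\le\eta\}.$$

For $z\in\mathcal K$, put $y(x)=\int_0^xz$. For $|b|\le\|a\|_\infty$ and small $\eta$, the map $\mathrm{id}+by$ is a diffeomorphism of $\mathbb R$. Let $q_b$ be its inverse, and define
$$Y_b=y\circ q_b,\qquad Z_b=Y_b'=\frac z{1+bz}\circ q_b,\qquad\bar z_b(u)=\int_0^1z\big(\vartheta u+(1-\vartheta)q_b(u)\big)\,d\vartheta.$$
Since $u-q_b(u)=bY_b(u)$, we have
$$y=(1+b\bar z_b)\,Y_b.\tag{4}$$

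*Step 1: the equation.* Let $\nu$ be the image of $\omega$ under $a$. Put $w(b)=\nu((b,\infty))$ for $b>0$ and $w(b)=-\nu((-\infty,b))$ for $b<0$. Then $\int w=m$. Define
$$\mathcal A_z=\int\Big(\int_0^{a(s)}Y_b\,db\Big)\omega(ds)=\int w(b)Y_b\,db.$$
Suppose that $y(1)=0$. For small $\eta$, the $F_s$ are then CDFs on $[0,1]$ with densities at least $1/2$. By (1), $G_s-\mathrm{id}=sa'(s)Y_{a(s)}$. Integration by parts gives
$$D_1^\gamma=\int_0^1s^{1+\gamma}\,\partial_s\Big(\int_0^{a(s)}Y_b\,db\Big)ds=-\mathcal A_z.$$
So we need $z\in\mathcal K$ with $\mathcal A_z=A$ and $y(1)=0$.

*Step 2: a mean value identity.* We claim that
$$y\int_0^bZ_{b'}'\,db'=z-(1+b\bar z_b)Z_b.\tag{5}$$
Implicit differentiation gives Burgers' equation $\partial_bY_b=-Y_bZ_b$, and hence $\partial_bZ_b=-Z_b^2-Y_bZ_b'$.

If $y(u)\ne0$, then $Y_b(u)\ne0$ by (4), and $\partial_b(Z_b/Y_b)=-Z_b'$ at $u$. Integrating from $0$ to $b$ and using (4) proves (5). If $y(u)=0$, then $q_b(u)=u$ and both sides of (5) vanish.

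Averaging (5) over $\nu$ yields
$$y\,\mathcal A_z''=z-\int(1+b\bar z_b)Z_b\,\nu(db).\tag{6}$$

*Step 3: a fixed point.* Let $s_1$ be the first jump of $\beta$, and put $\kappa=s_1^\gamma/\mathrm{Lip}(a)$. The function $a$ is constant on $(0,s_1]$ and vanishes at $1$, so on $[s_1,1]$ it takes every value in $[0,\max a]$. Therefore $\nu$ dominates $\kappa$ times Lebesgue measure on $[0,\max a]$. Since $w\le1$ there and $w\le0$ elsewhere,
$$\mu(db)=\nu(db)-\kappa w(b)\,db$$
is a nonnegative measure of mass $1-\kappa m<1$. Define
$$Tz=\int Z_b\,\mu(db)+\int b\,\bar z_bZ_b\,\nu(db)+yA''+\kappa A'.$$
By (6) and the identity $\mathcal A_z'=\int wZ_b\,db$,
$$z-Tz=y(\mathcal A_z-A)''+\kappa(\mathcal A_z-A)'.\tag{7}$$

We check that $T\mathcal K\subset\mathcal K$. We have $q_b'=1/(1+bz\circ q_b)$ and $q_b''=-b(z'\circ q_b)(q_b')^3$. Thus $|q_b'-1|$ and $|q_b''|$ are at most $C\eta$. The chain and product rules give
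$$N(Z_b)\le\eta+C\eta^2,\qquad N(\bar z_b)\le C\eta,\qquad N(\bar z_bZ_b)\le C\eta^2.$$
On the support of $A$ we have $|y|\le2\eta$, so $N(yA'')\le C\eta^2$. Also $N(\kappa A')\le\kappa m\eta/2$. For small $\eta$, it follows that
$$N(Tz)\le(1-\kappa m/2)\eta+C\eta^2\le\eta.$$

The set $\mathcal K$ is convex. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence. If a sequence in $\mathcal K$ converges in this topology, so do the corresponding $y,q_b,Z_b,\bar z_b$, uniformly in $b$. Hence $T$ is continuous. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Fix $z\in\mathcal K$ with $Tz=z$.

*Step 4: the fixed point solves the equation.* Put $E=(\mathcal A_z-A)'$. This is a bounded $C^1$ function, and (7) gives $yE'+\kappa E=0$. Since $y$ is Lipschitz, the equation $\dot x=y(x)$ has a solution for all real times from any initial point. Along it,
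$$E(x(t))=e^{-\kappa t}E(x(0)).$$
Letting $t\to-\infty$ shows that $E\equiv0$. Since $y(0)=0$, we have $\mathcal A_z(0)=0=A(0)$. Thus $\mathcal A_z=A$.

By (4),
$$A=y\int\frac{w(b)}{1+b\bar z_b}\,db=y\,(m+O(\eta)).$$
This gives $y(1)=0$ and $my=A+O(\eta^2)$ on $[0,1]$.

Finally, $|q_b(u)-u|\le C\eta$ on $[0,1]$, and $z'$ is $\eta$-Lipschitz. Hence $Z_b'=[z'/(1+bz)^3]\circ q_b=z'+O(\eta^2)$ there. So $A''=\int wZ_b'\,db=my''+O(\eta^2)$, which completes (3). ∎

**Lemma A.4 (Comparison with independent variables).** Suppose that each $R_j$ has a density on $[0,1]$ with $r_j\ge1/M$ and $N(r_j)\le M$. Let $f_{n,i}$ be the density of $X_i$, and let $h_{n,i}=i^{-1}\sum_{k\le i}f_{n,k}$, with CDF $H_{n,i}$. Define
$$g_{n,i}=\frac{f_{n,i}}{h_{n,i}}\circ H_{n,i}^{-1},\qquad\Pi_n=\bigotimes_{i\le n}g_{n,i},\qquad\Lambda=\int_0^1N(f_s-h_s)\frac{ds}s.$$
Let $P_n$ be the law of $(p_1,\dots,p_n)$. Then, with $C$ depending only on $M$:

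1. $\limsup_n\mathrm{KL}(P_n\|\Pi_n)\le C\Lambda$ and $\limsup_n\frac1n\sum_i\|g_{n,i}-1\|_\infty^2\le C\Lambda$.
2. If $D_1^\gamma\equiv0$, then $\big\|\sum_i(i/n)^\gamma(g_{n,i}-1)\big\|_\infty=O(1)$.

*Proof.* Put $\lambda_i=N(f_{n,i}-h_{n,i})\le2M$. These numbers vanish in the first segment, and $\sum_i\lambda_i/i\to\Lambda$ as a Riemann sum. The chain rule gives
$$N(g_{n,i}-1)+N(\log g_{n,i})\le C\lambda_i.$$
This proves the second bound in part 1.

An i.i.d. sample from $h_{n,n}$ has i.i.d. uniform p-values. By data processing, the divergence of $P_n$ from the uniform law is at most $\sum_i\mathrm{KL}(f_{n,i}\|h_{n,n})$.

Given $X_i=x$, the variable $ip_i$ is $\theta_i$ plus $i-1$ independent indicators. So $p_i-H_{n,i}(x)$ has conditional mean of absolute value at most $1/(2i)$, and conditional second moment at most $1/(3i)$. Taylor's formula gives
$$\mathbb E\log g_{n,i}(p_i)\ge\mathrm{KL}(f_{n,i}\|h_{n,i})-C\lambda_i/i.$$
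Subtracting these bounds from the previous one,
$$\mathrm{KL}(P_n\|\Pi_n)\le\sum_i\int f_{n,i}\log\frac{h_{n,i}}{h_{n,n}}+C\sum_i\frac{\lambda_i}i.$$

Since $f_{n,i}=ih_{n,i}-(i-1)h_{n,i-1}$, summation by parts turns the first sum into
$$\sum_{i\ge2}(i-1)\,\mathrm{KL}(h_{n,i-1}\|h_{n,i})\le\sum_{i\ge2}\frac{M\lambda_i^2}{i-1}.$$
Here we used $\mathrm{KL}\le\chi^2$ and $h_{n,i}-h_{n,i-1}=(f_{n,i}-h_{n,i})/(i-1)$. Part 1 follows.

For part 2, let $g_s=(f_s/h_s)\circ H_s^{-1}$ be the density of $G_s$. Except for $O(1)$ indices, $\|g_{n,i}-g_{i/n}\|_\infty=O(1/n)$. On each segment, $s\mapsto g_s(u)$ is Lipschitz uniformly in $u$, and $s^\gamma$ is monotone. The sum therefore equals $n(D_1^\gamma)'+O(1)$ uniformly. ∎

**Lemma A.5 (Shuffling; after Han and Niles-Weed, 2024).** Let $g_1,\dots,g_n$ be densities with average $\bar g>0$, and let $\sigma^2=n^{-1}\sum_i\chi^2(g_i\|\bar g)$. Let $S$ be the law of a sample from $\bigotimes_ig_i$ after a uniformly random permutation. Then
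$$\chi^2(S\|\bar g^{\otimes n})\le\sum_{\ell=2}^n(e\sigma^2)^\ell.$$

*Proof.* Let $\Gamma$ be the Gram matrix of the functions $g_i/\bar g-1$ in $L^2(\bar g)$. Let $\xi$ be a circular complex Gaussian vector with covariance $\Gamma$. Then $\sum_i\xi_i=0$. For independent uniform permutations $\pi,\pi'$, Wick's formula gives
$$1+\chi^2=\mathbb E\prod_{k=1}^n(1+\Gamma_{\pi(k)\pi'(k)})=\sum_{\ell=0}^n\frac{\mathbb E|e_\ell(\xi)|^2}{\ell!\binom n\ell},$$
where $e_\ell$ is the elementary symmetric polynomial. The term $\ell=1$ vanishes.

For complex $x$, $|1+x|^2\le\exp(2\operatorname{Re}x+|x|^2)$. Hence $|\prod_i(1+t\xi_i)|^2\le\exp(|t|^2\|\xi\|^2)$. Cauchy's estimate on the circle $|t|^2=\ell/\|\xi\|^2$ gives $|e_\ell(\xi)|^2\le(e\|\xi\|^2/\ell)^\ell$.

Each $|\xi_i|^2$ is exponential with mean $\Gamma_{ii}$, so Minkowski's inequality gives $\mathbb E\|\xi\|^{2\ell}\le\ell!\,(n\sigma^2)^\ell$. Now use $\binom n\ell\ge(n/\ell)^\ell$. ∎

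**Proof of Theorem 2.** By (1), the first two segments contribute
$$A:=D_{c_2}=\int_{c_1}^{c_2}\frac{c_1}s\,(R_2-R_1)\circ H_s^{-1}\,ds.\tag{8}$$
This function vanishes at $0$ and $1$. Since $\|H_s^{-1}\|_{C^4}\le C$, we have $\|A\|_{C^4}\le C\Delta$.

Apply Lemma A.3 with $\gamma=0$, and with $\beta=1-c_2$ on $(0,c_2]$ and $\beta=-c_2$ afterwards. Here $m=c_2\log(1/c_2)>0$. With the resulting $y$, define
$$\Phi=\big(\mathrm{id}+(1-c_2)y\big)^{-1}\circ H_{c_2},\qquad R_3=(\mathrm{id}-c_2y)\circ\Phi=H_{c_2}-y\circ\Phi.\tag{9}$$
For $s>c_2$, our model has $F_s=(\mathrm{id}+\beta(s)y)\circ\Phi$ and $H_s=(\mathrm{id}+a(s)y)\circ\Phi$. Thus $G_s=F_s\circ H_s^{-1}$ is the same as in the model of Lemma A.3, whose first segment contributes nothing to the deviation. Our third segment therefore contributes $-A$, and $D_1\equiv0$. This proves part 1. Theorem 1 then shows that $R_3\ne R_2$.

Differentiating (9) gives
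$$\frac{r_3}{h_{c_2}}=\frac{1-c_2y'}{1+(1-c_2)y'}\circ\Phi.\tag{10}$$
By (3), $N(r_3-h_{c_2})\le C\Delta$. Since $\|h_{c_2}-r_1\|_\infty\le\Delta/c_2$, we also have $\|r_3-r_1\|_\infty\le C\Delta$. For small $\Delta_0$, Lemma A.4 applies with $2M$ in place of $M$, and
$$\Lambda=\frac{c_2-c_1}{c_2}N(r_2-r_1)+(1-c_2)N(r_3-h_{c_2})\le C\Delta.$$

Let $\bar g_n$ be the average of the $g_{n,i}$, and let $S_n$ be the shuffled version of $\Pi_n$. By Lemma A.4(2), $\|\bar g_n-1\|_\infty=O(1/n)$. So the divergence of $\bar g_n^{\otimes n}$ from the uniform law is $O(1/n)$. For small $\Delta_0$, Lemmas A.4(1) and A.5 give
$$\limsup_n\mathrm{KL}(P_n\|\Pi_n)\le C\Delta,\qquad\limsup_n\chi^2(S_n\|\bar g_n^{\otimes n})\le C\Delta^2.$$
A symmetric test has the same expectation under $\Pi_n$ and $S_n$. Part 2 follows from Pinsker's inequality and the triangle inequality.

For part 3, the expectation of $\phi_n$ under $\bar g_n^{\otimes n}$ tends to zero. By the $\chi^2$ bound and the Cauchy–Schwarz inequality, so does $\mathbb E_{\Pi_n}\phi_n$. Data processing gives
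$$\mathbb E_{P_n}\phi_n\cdot\log\frac1{\mathbb E_{\Pi_n}\phi_n}\le\mathrm{KL}(P_n\|\Pi_n)+\log2,$$
and hence $\mathbb E_{P_n}\phi_n\to0$. ∎

**Proof of Theorem 3.** Take $R_1=\mathrm{id}$ and $R_2(x)=x+\varepsilon x(1-x)$, with $\varepsilon>0$ small. Apply Theorem 2 to the first $t^*=\lfloor c^*n\rfloor$ observations, whose changes occur at fractions $c_1/c^*$ and $c_2/c^*$. Here $\Delta=O(\varepsilon)$. Let the resulting $R_3$ continue to the end of the sample. Then $D_{c^*}\equiv0$.

Put
$$\rho=\frac{c_1\log(c^*/c_1)}{c_2\log(c^*/c_2)}>\frac{c_1}{c_2}.$$
In (8), $H_s^{-1}=\mathrm{id}+O(\varepsilon)$ in $C^2$. With the rescaled changepoints, this gives
$$A(u)/m=\varepsilon(\rho-c_1/c_2)\,u(1-u)+O(\varepsilon^2)\quad\text{in }C^2.\tag{11}$$
By (3) and (9), $R_3(x)=x+\varepsilon(1-\rho)x(1-x)+O(\varepsilon^2)$ uniformly.

The coefficient of $\varepsilon x(1-x)$ in $F_s$ thus jumps by $1$ at $c_1$ and by $-\rho$ at $c_2$. By (1), a jump of size $j$ at time $d$ contributes $\varepsilon jd/(4s)$ to $G_s(\frac12)-\frac12$ for $s>d$. These contributions add, up to a uniform error $O(\varepsilon^2)$. The same rule applies to the reversed model.

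We claim that, for small $\varepsilon$, the continuous function
$$\Psi(v)=\max\{\|D_v\|_\infty,\|\tilde D_{1-v}\|_\infty\}$$
is positive on $[0,1]\setminus\{c^*\}$. There are three cases.

*Case $v>c_2$.* For $s>c_2$,
$$G_s(\tfrac12)-\tfrac12=\frac{\varepsilon(c_1-\rho c_2)}{4s}+O(\varepsilon^2)<0.$$
So $D_v(\frac12)$ is strictly decreasing on $[c_2,1]$ and vanishes only at $c^*$.

*Case $c_1<v\le c_2$.* The left part contains exactly one change, so $D_v\not\equiv0$ by Theorem 1 and Lemma A.2.

*Case $v\le c_1$.* In reversed time, the jumps are $\rho$ at $1-c_2$ and $-1$ at $1-c_1$. Hence
$$\tilde D_{1-v}(\tfrac12)=\frac\varepsilon4\Big[\rho(1-c_2)\log\frac{1-v}{1-c_2}-(1-c_1)\log\frac{1-v}{1-c_1}\Big]+O(\varepsilon^2).$$
With $L(c)=c\log(1/c)$, we have
$$\frac{(1-c_1)\log\frac{1-v}{1-c_1}}{(1-c_2)\log\frac{1-v}{1-c_2}}\le\frac{L(1-c_1)}{L(1-c_2)}<\frac{L(c_1)}{L(c_2)}<\rho.$$
The first inequality holds because its left side decreases in $v$. The second holds because $\log(1/c)/(1-c)$, and therefore $L(c)/L(1-c)$, strictly decreases in $c$. The third holds because $\rho$ strictly decreases in $c^*$. The bracket is thus positive on the compact interval $[0,c_1]$, which proves the claim.

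Fix a small $\zeta>0$, and let $\Psi_0>0$ be the minimum of $\Psi$ on $\{|v-c^*|\ge\zeta\}$. By Lemma A.2 in both directions, with probability tending to one, every $t$ with $|t/n-c^*|\ge\zeta$ has a left or right KS statistic of at least $\Psi_0\sqrt n/2$. A null KS statistic exceeds $x$ with probability at most $2e^{-2x^2}$ (Massart, 1990). So all such $t$ satisfy
$$p_t^{\rm CONF}\le4e^{-\Psi_0^2n/2}.\tag{12}$$
This proves part 2.

The observations after $t^*$ are i.i.d., so $p_{t^*}^{\rm right}$ is uniform. The variable $p_{t^*}^{\rm left}$ is a symmetric function of $p_1,\dots,p_{t^*}$. By Theorem 2(3), the probability that (12) holds at $t^*$ tends to zero. This proves part 1.

Finally, Theorem 2(2) gives $\limsup_n\mathbb P(t^*\notin\mathcal C_n)\le\alpha+C\sqrt\varepsilon$. This proves part 3 for small $\varepsilon$. ∎

**Proof of Theorem 4.** Under exchangeability, $W_\gamma$ converges in law to $(1+2\gamma)^{-1/2}$ times the supremum of the absolute value of a Brownian bridge (Shorack and Wellner, 1986, Chapter 3). This limit has a continuous CDF that is strictly increasing on $(0,\infty)$. So the critical values converge.

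*Part 1.* By Lemma A.1, assume that the laws are continuous and $H_1=\mathrm{id}$. The reversed running average satisfies $sH_s+(1-s)\tilde H_{1-s}=\mathrm{id}$. Also $\int_0^1\!\int x^2\,dF_s\,ds=1/3$. Therefore
$$\begin{aligned}\int u^2\,d(D_1^1+\tilde D_1^1)&=\int_0^1\!\!\int\big[sH_s(x)^2+(1-s)\tilde H_{1-s}(x)^2-x^2\big]\,dF_s(x)\,ds\\&=\int_0^1\frac s{1-s}\int\big(H_s(x)-x\big)^2\,dF_s(x)\,ds.\end{aligned}$$
Let $R_j$ be the first segment law different from $\mathrm{id}$. On its segment, $H_s-\mathrm{id}=(1-c_{j-1}/s)(R_j-\mathrm{id})$. Moreover $\int(R_j(x)-x)^2dR_j(x)>0$, since otherwise $X\sim R_j$ would almost surely equal the uniform variable $R_j(X)$.

The displayed quantity is thus positive, so $D_1^1$ or $\tilde D_1^1$ is nonzero. By Lemma A.2, $W_1$ or $\tilde W_1$ tends to infinity in probability.

*Part 2.* Divide $(0,1]$ into eight equal intervals, and define step functions by their values on these intervals:
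$$\beta_1=(1,-1,0,0,0,0,-1,1),\qquad\beta_2=(0,0,1,-1,-1,1,0,0).$$
Put $B(s)=\int_0^s\beta_1$. It is positive on $(0,\frac14)$, zero on $[\frac14,\frac34]$, and satisfies $B(1-s)=-B(s)$. Since $\gamma\ne1$, the constant in (2) for $\beta_1$ is
$$m=(1+\gamma)\int_0^{1/4}\big(s^{\gamma-1}-(1-s)^{\gamma-1}\big)B(s)\,ds\ne0.$$

Let $y_2(x)=\varepsilon x(1-x)$, and let $A$ be the deviation $D_1^\gamma$ of the model $\mathrm{id}+\beta_2y_2$. By (1), $A$ vanishes at $0$ and $1$, and $\|A\|_{C^4}=O(\varepsilon)$. Lemma A.3 gives $y_1$ such that $\mathrm{id}+\beta_1y_1$ has deviation $-A$. Consider
$$F_s=\mathrm{id}+\beta_1(s)y_1+\beta_2(s)y_2.$$
On $(\frac14,\frac34]$, both $\beta_1$ and its running average vanish. Outside this interval, both $\beta_2$ and its running average vanish. The two deviations therefore add, and $D_1^\gamma\equiv0$. By Theorem 1, $y_1$ and $y_2$ are linearly independent, so there are exactly six changes. The model is its own time reversal up to rounding. It thus suffices to bound the rejection probability of $W_\gamma$.

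Here $\Lambda=O(\varepsilon)$. By Lemma A.4, we may replace the p-values by independent $V_i\sim g_{n,i}$, at an asymptotic cost of $C\sqrt\varepsilon$ in probability. Since $\|g_{n,i}-1\|_\infty\le C\varepsilon$, we can couple $V_i$ with $U_i$, independently over $i$, so that $I_i=\mathbf 1\{V_i\ne U_i\}$ has mean at most $C\varepsilon$. The difference of the two weighted empirical processes is
$$\frac1{\sqrt n}\sum_i(i/n)^\gamma I_i\big(\mathbf 1\{V_i\le u\}-\mathbf 1\{U_i\le u\}\big).$$
By Lemma A.4(2), its mean is $O(n^{-1/2})$, uniformly in $u$.

Center the $V$ terms and the $U$ terms separately, and symmetrize each sum with random signs. Given the coupled variables, each supremum over $u$ is a maximum of partial sums of independent signed terms. Doob's inequality then bounds the expected supremum of each centered sum by $4(n^{-1}\sum_i\mathbb EI_i)^{1/2}\le C\sqrt\varepsilon$.

The statistics computed from $(V_i)$ and $(U_i)$ therefore differ by at most $C\sqrt\varepsilon+o(1)$ in mean absolute value. Since the null limit is continuous, Markov's inequality shows that the limiting rejection probability in each direction is at most $(\alpha+\delta)/2$ for small $\varepsilon$. A union bound completes the proof. ∎

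**Proof of Proposition 5.** Expansion (11) also holds for $c^*=1$, which is the setting of Theorem 2. With (3), it gives
$$y''=-2\varepsilon(\rho-c_1/c_2)+O(\varepsilon^2)<0\quad\text{on }[0,1].$$
By (10), the derivative of $r_3/h_{c_2}$ is then positive and bounded away from zero. Since $\tau_1/\tau_2\to c_1/c_2$, the score $s^*$ converges to $r_3/h_{c_2}$ in $C^1$. For large $n$ it is strictly increasing, and it gives the same ranks as the identity score. ∎
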